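# At the top of the double descent peak: hard edge universality for random features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the random features matrix $\Phi=\sigma(WX)\in\mathbb R^{m\times n}$ at the interpolation threshold, where the number $m$ of neurons is close to the number $n$ of data. The known asymptotic formulas for the test error diverge there. We take Gaussian weights and data, any polynomial scaling between $n$ and the data dimension, and any non-polynomial activation of polynomial growth, *continuous or not*. We prove that $\Phi$ has full rank with high probability, so that exactly $n$ random sign, ternary or ReLU neurons interpolate $n$ points. For fixed $m-n$, the smallest singular values of $\Phi$ have the same limiting law as those of a Gaussian matrix, after rescaling by the trace of the inverse kernel matrix. This determines the shape of the double descent peak: for Gaussian labels with well-conditioned covariance and all $m=n+o(n)$, the test error behaves in law as $n\rho/\chi^2_{|m-n|+1}$, with an explicit $\rho$.

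## 1 Introduction

Random features regression (Rahimi & Recht, 2008) fits only the output layer of a network whose hidden layer is random. Given data $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$, labels $y\in\mathbb R^n$ and weights $W=[w_1,\dots,w_m]^{\sf T}$, the minimum norm least squares predictor is

$$
\hat f(x)=\hat b^{\sf T}\sigma(Wx),\qquad \hat b=(\Phi^{\sf T})^+y,\qquad \Phi=\sigma(WX). \tag{1}
$$

This is the standard solvable model of *double descent* (Belkin et al., 2019; Mei & Montanari, 2022). As $m$ grows, the test error rises to a peak near $m=n$ and then falls again.

Random matrix theory describes both slopes of this curve through the limiting spectral distribution of $\Phi$. The peak itself is governed by a few singular values of order $n^{-1/2}$, the *hard edge* of the spectrum, which the spectral distribution does not see. Three questions therefore remain. Is $\Phi$ invertible at $m=n$? How small is its least singular value? How high is the peak?

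For matrices with independent entries, the first two have classical answers (Edelman, 1988; Rudelson & Vershynin, 2008; Tao & Vu, 2010). Those proofs use the independence of the entries within a row. Here the $n$ entries of a row are functions of only $p$ random variables, and $p$ may be an arbitrarily small power of $n$. This article answers the three questions in that setting.

### 1.1 Contributions

1. We show (Theorem 1) that $\Phi$ has full rank with high probability and that its hard edge is *universal*. At $m=n$, its least singular value follows Edelman's law.
2. We find the limiting law of the test error throughout the range $|m-n|=o(n)$ (Theorem 2). For bounded $|m-n|$, the error is of order $n$ and remains random in the limit.
3. We express the constants in both laws through Gaussian moments of $\sigma$ (Corollary 1).

### 1.2 Related work

**Double descent for random features.** The global spectrum of $\Phi$ was described by Pennington & Worah (2017) and Louart et al. (2018). The test error was computed by Mei & Montanari (2022) for $n\asymp p$ and by Hu et al. (2024) under polynomial scaling. These limits are taken with a positive ridge penalty, and they diverge at $m/n=1$ when the penalty is removed.

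Closest to our Theorem 2 is Holzmüller (2021). He bounds the *expected* error due to label noise from below by the noise variance times $\min(m,n)/(|m-n|+1)$, for features that have full rank almost surely. We obtain the limiting law, and hence also a matching upper bound in probability, without that hypothesis.

**Rank of a random hidden layer.** For analytic non-polynomial activations, full rank holds almost surely. For the sign activation this is false (Holzmüller, 2021, Appendix E), and analyticity says nothing about conditioning. Becchetti et al. (2026) prove full rank for sign and ReLU-type features on deterministic data, at a width that exceeds $n$ by a factor depending on the separation of the data. For Gaussian data we reach the exact width $n$.

**The hard edge.** The Gaussian limits are due to Edelman (1988) and, in the generality we use, to Ramírez & Rider (2009). Tao & Vu (2010) proved universality for i.i.d. entries, and we use their idea of sampling a few columns of the inverse. We also use the reduction of invertibility to distances from Rudelson & Vershynin (2008). Null vectors of i.i.d. matrices were studied by Nguyen & Vu (2018). Our main new ingredient, Proposition 1, describes null vectors without independence within rows. Part of it is an analogue of the low $M^*$ estimate of convex geometry (Pajor & Tomczak-Jaegermann, 1986).

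**Gaussian equivalence.** Central limit theorems for projections of random features underlie the work of Hu & Lu (2023). Wen et al. (2025) study them through Wiener chaos, as we do, and show that Gaussian equivalence can fail at quadratic scaling. Corollary 1 uses a weak form of the linearization of kernel matrices (El Karoui, 2010), written with the Gaussian moments $d_0,d_1$ as in Tiomoko Ali et al. (2022).

### 1.3 Notations and organization of the article

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $A^+$ for the pseudoinverse and $\Rightarrow$ for convergence in law. "W.h.p." means with probability tending to one. The letter $g$ denotes a standard Gaussian vector independent of everything else, and $L$ a constant that may change between occurrences.

Section 2 gives the model, Section 3 the results and Section 4 their limitations. All proofs are in the appendix.

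## 2 System settings

**Assumption 1 (High-dimensional asymptotics).** As $n\to\infty$, (i) $k\triangleq|m-n|=o(n)$; (ii) the $x_i$ are i.i.d. $\mathcal N(0,C)$, with $\operatorname{tr}C=1$ and $\|C\|=O(n^{-\gamma})$ for some fixed $\gamma>0$.

For $C=I_p/p$, condition (ii) only asks that $n$ be at most polynomial in $p$.

**Assumption 2 (On the weights).** The $w_j$ are i.i.d. $\mathcal N(0,I_p)$ and independent of $X$.

**Assumption 3 (On the activation).** The fixed Borel function $\sigma$ satisfies $|\sigma(t)|\le L(1+|t|)^L$ and is not almost everywhere equal to a polynomial.

Polynomials must be excluded, since an activation of degree $q$ gives rank at most $\binom{p+q}{q}$.

Define the kernel matrix and two associated quantities:

$$
K=\big\{\mathbb E_w[\sigma(w^{\sf T}x_i)\sigma(w^{\sf T}x_j)]\big\}_{i,j=1}^n,\qquad 
\kappa_n=\frac1n\operatorname{tr}K^{-1},\qquad 
\rho(M)=\frac{\operatorname{tr}(MK^{-1})}{\operatorname{tr}K^{-1}} .
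$$

By Lemma 1, w.h.p. $K$ is invertible and $1/L\le\kappa_n\le L$.

The last assumption is needed only for the test error $R=\mathbb E_x[(\hat f(x)-f_*(x))^2]$, where $x\sim\mathcal N(0,C)$ and $f_*$ is a possibly random target.

**Assumption 4 (On the labels).** Given $(X,W)$, we have $y\sim\mathcal N(0,B)$, where $B=B(X)$ satisfies $I_n/L\preceq B\preceq LI_n$ w.h.p. Moreover, $\mathbb E_x[f_*(x)^2]=O_P(1)$.

This covers white noise in every scaling, and a noisy random linear teacher when $C=I_p/p$ and $n\asymp p$.

## 3 Main results

Let $s_1\le s_2\le\cdots$ be the $\min(m,n)$ singular values of $\Phi$. To state their limit, fix $k$ and consider an $N\times(N+k)$ standard Gaussian matrix. As $N\to\infty$, its smallest singular values, multiplied by $\sqrt N$, converge jointly in law to variables $\Lambda^{(k)}_1\le\Lambda^{(k)}_2\le\cdots$ in $(0,\infty)$ (Ramírez & Rider, 2009). Moreover, $\mathbb P(\Lambda_1^{(0)}>t)=e^{-t-t^2/2}$ (Edelman, 1988).

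**Theorem 1 (Hard edge universality).** *Under Assumptions 1–3, $\Phi$ has full rank w.h.p., and $\|\Phi^+\|_F^2=O_P(n/(k+1))$. If $k$ is fixed, then for every fixed $r$,*

$$
\sqrt{\operatorname{tr}K^{-1}}\;(s_1,\dots,s_r)\ \Rightarrow\ \big(\Lambda^{(k)}_1,\dots,\Lambda^{(k)}_r\big).
$$

*In particular, for $m=n$ and $t\ge0$,*

$$
\mathbb P\Big(\sqrt{\operatorname{tr}K^{-1}}\;s_1>t\Big)\to e^{-t-t^2/2}.
$$

The activation, the dimension and the data covariance thus affect the hard edge *only* through the scalar $\kappa_n$.

The reason is that $a^{\sf T}\sigma(X^{\sf T}w)$ is nearly Gaussian unless $a$ correlates with an exceptional set of directions, of metric entropy $o(n)$. We expose the neurons one at a time and follow the null space as it shrinks. Each halving of its dimension reduces its overlap with a given direction by a constant factor, except with exponentially small probability. The final null space therefore avoids the whole exceptional set.

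**Theorem 2 (Shape of the peak).** *Let Assumptions 1–4 hold. If $k$ is fixed, then*

$$
\frac{R}{n\,\rho(B)}\ \Rightarrow\ \frac1{\chi^2_{k+1}} .
$$

*If $k\to\infty$, then $R=(1+o_P(1))\,n\rho(B)/k$.*

The peak is asymptotically symmetric about $m=n$. Its median height is about $2.2\,n\rho(B)$, and the limiting law has infinite mean exactly when $k\le1$.

**Remark 1 (Arbitrary targets).** Suppose that $y_i=f_*(x_i)+\varepsilon_i$, with any square-integrable $f_*$ and independent $\mathcal N(0,\tau^2)$ noise. Since (1) is linear in $y$, Theorem 2 applies to the part of $\hat f$ produced by the noise. There $\rho(\tau^2I_n)=\tau^2$, so the limit is free of $\sigma$, $p$ and $C$.

To make the constants explicit, let $c_q$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and put $d_1=c_1^2$ and $d_0=\sum_{q\ge2}c_q^2$.

**Corollary 1 (Explicit constants).** *Let Assumptions 1–3 hold with $C=I_p/p$.*

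*(i) If $p^\ell\ll n\ll p^{\ell+1}$ for an integer $\ell\ge0$, then $1/\kappa_n\to\sum_{q>\ell}c_q^2$ in probability.*

*(ii) If $n/p\to\psi\in(0,\infty)$, then $\kappa_n$ converges in probability to the positive solution $\kappa$ of*

$$
\frac1\kappa=d_0+\frac{d_1}{1+\psi d_1\kappa}. \tag{2}
$$

*If, in addition, $f_*(x)=\theta^{\sf T}x$ for an independent $\theta\sim\mathcal N(0,F^2I_p)$, and the labels carry independent $\mathcal N(0,\tau^2)$ noise with $\tau>0$, then Assumption 4 holds and, in probability,*

$$
\rho(B)\to\tau^2+\frac{F^2}{1+\psi d_1\kappa}.
$$

For example, $(d_0,d_1)=(1-\frac2\pi,\frac2\pi)$ for the sign function and $(\frac14-\frac1{2\pi},\frac14)$ for ReLU. In case (ii), a quantized activation and a smooth one with the same ratio $d_1/d_0$ have the same limiting peak, fluctuations included.

## 4 Conclusion

At the interpolation threshold, the small singular values of a random features matrix behave like those of a rescaled Gaussian matrix. This determines the width needed to interpolate, the least singular value at that width, and the law of the double descent peak. Our proof gives no rate of convergence and uses Gaussian weights and data. For a fixed nonlinear target, it gives the law of the noise contribution but not that of the bias.

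## A Appendix

### A.1 Notes on the working assumptions

**Symmetry.** Write $x_i=C^{1/2}\tilde x_i$ with $\tilde x_i$ standard Gaussian. Then $\Phi_{ji}=\sigma(w_j^{\sf T}C^{1/2}\tilde x_i)$, so $\Phi^{\sf T}$ follows the same model with $m$ and $n$ exchanged. Its kernel matrix is

$$
H=\big\{\mathbb E_x[\sigma(w_i^{\sf T}x)\sigma(w_j^{\sf T}x)]\big\}_{i,j=1}^m .
$$

Every statement about $(\Phi,K)$ thus has a *transposed* version about $(\Phi^{\sf T},H)$.

**Conditioning.** Let $u_i=x_i/\|x_i\|$, $G=\{u_i^{\sf T}u_j\}_{i,j=1}^n$ and $\epsilon_n=n^{-\gamma/3}$. The variables $x_i^{\sf T}x_j-\delta_{ij}$ are centered Gaussian quadratic forms of variance $O(n^{-\gamma})$. By their exponential tails, w.h.p.

$$
\max_i\big|\|x_i\|-1\big|\le\epsilon_n,\qquad \max_{i\ne j}|G_{ij}|\le\epsilon_n. \tag{3}
$$

In Section A.2 we condition on an arbitrary sequence of matrices $X$ satisfying (3). The constants do not depend on that sequence, so the limits proved there also hold unconditionally.

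**Standard facts.** We use the following.

- **(F1)** If two centered Gaussian vectors have covariances $C_1\preceq C_2$, the expectation of any seminorm is no larger for the first. This follows from Jensen's inequality.
- **(F2)** Hypercontractivity: a polynomial $f$ of degree at most $Q$ in Gaussian variables satisfies $\|f\|_{L^4}\le3^{Q/2}\|f\|_{L^2}$.
- **(F3)** The Nualart–Peccati and Peccati–Tudor theorems (Nourdin & Peccati, 2012, Theorems 5.2.7 and 6.2.3). For $1\le q\le Q$, let $f_q$ be a sequence in the $q$-th Wiener chaos, with symmetric kernel $T_q$ and converging variance. If the contractions $T_q\otimes_lT_q$, $1\le l<q$, all tend to zero in norm, then $(f_1,\dots,f_Q)$ converges in law to a vector of independent centered Gaussians. The norm of $T_q\otimes_lT_q$ is the squared Schatten-4 norm of $T_q$, viewed as a $p^l\times p^{q-l}$ matrix.
- **(F4)** Sudakov's inequality: a set $\mathcal S\subset\mathbb R^n$ contains an $\eta$-net of log-cardinality at most $L\eta^{-2}(\mathbb E\sup_{u\in\mathcal S}u^{\sf T}g)^2$.

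### A.2 Auxiliary results and proofs

Given $X$, the rows of $\Phi$ are i.i.d. copies of $\phi=\sigma(X^{\sf T}w)$. Put $z=K^{-1/2}\phi$, so that $\mathbb E[zz^{\sf T}]=I_n$.

**Lemma 1 (One row).** *There are $\lambda,\beta>0$ such that the following hold for large $n$.*

*(a) $K\succeq\lambda I_n$ and $1/L\le\kappa_n\le1/\lambda$.*

*(b) $\mathbb P(|v^{\sf T}z|\ge1/2)\ge2\beta$ for every unit vector $v$.*

*(c) There is a seminorm $|\cdot|_*\le\|\cdot\|$ on $\mathbb R^n$, with $\mathbb E|g|_*=o(\sqrt n)$, such that every bounded sequence $v=v_n$ with $|v|_*\to0$ satisfies*

$$\mathbb E e^{\mathrm iv^{\sf T}z}-e^{-\|v\|^2/2}\to0 .$$

*Proof.* Let $c_{q,i}$ be the Hermite coefficients of $t\mapsto\sigma(\|x_i\|t)$. Dilations are continuous in $L^2$ on bounded intervals, and Assumption 3 controls the tails. Hence (3) gives $\max_i\sum_q(c_{q,i}-c_q)^2\to0$.

For $a\in\mathbb R^n$, the $q$-th chaos component $f_q$ of $a^{\sf T}\phi$ has kernel $T_q(a)/\sqrt{q!}$, where

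$$T_q(a)=\sum_ia_ic_{q,i}\,u_i^{\otimes q},\qquad \mathbb Ef_q^2=\|T_q(a)\|_F^2 .$$

With $D_q=\operatorname{diag}(c_{q,i})_{i}$ and $G^{\circ q}$ the entrywise power, this gives

$$
K=\sum_{q\ge0}D_qG^{\circ q}D_q , \tag{4}
$$

a sum of positive semidefinite matrices. Fix an integer $q_0>3/\gamma$. For large $n$ and all $q\ge q_0$, we have $\|G^{\circ q}-I_n\|\le n\epsilon_n^{q_0}\le1/2$.

(a) As $\sigma$ is not a polynomial, $c_q\ne0$ for some $q\ge q_0$. That term of (4) gives $K\succeq(c_q^2/4)I_n$. Also $\kappa_n\ge n/\operatorname{tr}K\ge1/L$.

From now on let $a=K^{-1/2}v$, so that $v^{\sf T}z=\sum_qf_q$ and $\|a\|^2\le\|v\|^2/\lambda$. For $Q\ge q_0$,

$$
\limsup_n\sup_{\|v\|=1}\ \sum_{q>Q}\mathbb Ef_q^2\le\frac2\lambda\sum_{q>Q}c_q^2, \tag{5}
$$

and the right side vanishes as $Q\to\infty$.

(b) Choose $Q$ so that $\|\sum_{q>Q}f_q\|_{L^2}\le1/4$ for all unit $v$ and large $n$. Let $E=\{|v^{\sf T}z|\ge1/2\}$. By Hölder's inequality and (F2),

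$$1=\|v^{\sf T}z\|_{L^2}\le\tfrac12+\tfrac14+3^{Q/2}\,\mathbb P(E)^{1/4},$$

which bounds $\mathbb P(E)$ from below.

(c) Let $|v|_0=|f_0|$. For $1\le l<q$, let $|v|_{q,l}$ be the Schatten-4 norm of $T_q(a)$ as a $p^l\times p^{q-l}$ matrix. Each of these seminorms is at most $\|v\|$, and so is their convex combination

$$
|v|_*=\tfrac12|v|_0+\sum_{q\ge2}\frac{2^{-q}}{q-1}\sum_{l=1}^{q-1}|v|_{q,l}.
$$

We have $\mathbb E|g|_0\le1$. Wick's formula gives, uniformly in $q$ and $l$,

$$
\mathbb E\|T_q(g)\|_{S_4}^4=\sum_{i,j}c_{q,i}^2c_{q,j}^2\big(G_{ij}^{2l}+G_{ij}^{2(q-l)}+G_{ij}^{2q}\big)\le L(n+n^2\epsilon_n^2)=o(n^2).
$$

Since $K^{-1}\preceq I_n/\lambda$, (F1) yields $\mathbb E|g|_*=o(\sqrt n)$.

If $|v|_*\to0$, then $f_0$ and every fixed contraction tend to zero. Apply (F3) along subsequences on which the variances converge, and then let $Q\to\infty$ using (5). ∎

Part (c) holds for every deterministic sequence. It therefore also holds, conditionally and in probability, for random $v$ independent of $z$ with $\|v\|=O_P(1)$ and $|v|_*=o_P(1)$. The next lemma uses the classical link between Gaussian projections and concentrated norms (Diaconis & Freedman, 1984).

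**Lemma 2 (Quadratic forms).** *Uniformly over deterministic symmetric $A$ with $\|A\|\le1$, we have $z^{\sf T}Az=\operatorname{tr}A+o_P(n)$.*

*Proof.* It suffices to treat an arbitrary sequence with $A\succeq0$. For fixed $t$, let $v=tA^{1/2}g/\sqrt n$. Then $\|v\|^2=t^2\operatorname{tr}A/n+o_P(1)$, and $\mathbb E|v|_*\to0$ by (F1). Integrating over $g$ first, or over $z$ first, gives

$$
\mathbb E\,e^{-t^2z^{\sf T}Az/(2n)}=\mathbb E\,e^{\mathrm iv^{\sf T}z}=e^{-t^2\operatorname{tr}A/(2n)}+o(1).
$$

Along any subsequence on which $\operatorname{tr}A/n$ converges, the Laplace transform of $z^{\sf T}Az/n$ thus converges to that of the same constant. ∎

Let $z_1,z_2,\dots$ be the whitened rows of $\Phi$, completed by independent copies if $m<n$. Let $P_j$ be the projector onto $\{z_1,\dots,z_j\}^\perp$, and let $\nu_j$ be its rank. The excess $\nu_j-(n-j)$ is nonnegative and nondecreasing in $j$, so it is at most $\nu_n$ for $j\le n$. Write $P(\alpha)=P_{n-\lceil\alpha n\rceil}$.

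**Lemma 3 (Large null spaces).** *We have $\nu_n=o_P(n)$. If $\alpha\in(0,1)$ is fixed and $A$ is deterministic and symmetric, with $\|A\|\le1$ and $\operatorname{tr}A=0$, then*

$$\|P(\alpha)AP(\alpha)\|_F^2\le\alpha^2n+o_P(n).$$

*Proof.* Let $e_j=P_{j-1}z_j/\|P_{j-1}z_j\|$, with $e_j=0$ if the denominator vanishes. Then $P_j=P_{j-1}-e_je_j^{\sf T}$. In this proof, $o_1$ denotes a term tending to zero in $L^1$, uniformly over $j\le n-\lceil\alpha n\rceil$.

For such $j$ we have $\nu_{j-1}\ge\alpha n$. Apply Lemma 2 conditionally on $z_1,\dots,z_{j-1}$. It gives $\mathbb P(e_j=0)=o(1)$ and, for symmetric $M$ determined by those rows with $\|M\|\le1$,

$$
e_j^{\sf T}Me_j=\frac{\operatorname{tr}(P_{j-1}M)}{\nu_{j-1}}+o_1. \tag{6}
$$

The convergence is in $L^1$ because both terms are bounded by one. The first fact gives $\mathbb E\nu_n\le\alpha n+o(n)$ for every $\alpha$, so $\mathbb E\nu_n=o(n)$.

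Put $t_j=\operatorname{tr}(P_jA)$ and $\omega_j=\operatorname{tr}(P_jAP_jA)$. By (6), $t_j=(1-1/\nu_{j-1})t_{j-1}+o_1$. As $t_0=0$, we get $\mathbb E|t_j|=o(n)$, and therefore $e_j^{\sf T}Ae_j=o_1$. Using (6) with $M=AP_{j-1}A$, and then $\mathbb E\nu_n=o(n)$,

$$
\omega_j=\omega_{j-1}-2e_j^{\sf T}AP_{j-1}Ae_j+(e_j^{\sf T}Ae_j)^2=\Big(1-\frac2{n-j+1}\Big)\omega_{j-1}+o_1 .
$$

The first $j$ factors multiply to $\frac{(n-j)(n-j-1)}{n(n-1)}$, and $\omega_0\le n$. ∎

We now allow some rows to be omitted. Fix $h=o(n)$, and let $I$ range over the $e^{o(n)}$ subsets of $\{1,\dots,n\}$ of size at most $h$. Define $P_j^I$ and $P^I(\alpha)$ as above, omitting the rows in $I$. Then $P_j^I-P_j$ is a projector of rank at most $h$.

**Lemma 4 (Avoiding exponentially many directions).** *For every $\eta>0$ there is $\delta\in(0,1)$, depending only on $\eta$ and $\beta$, with the following property. Fix $\alpha\in(0,1]$. For each $I$, let $\mathcal U^I$ be a set of at most $e^{\delta\alpha n}$ vectors of the unit ball, determined by $z_1,\dots,z_{n-\lceil\alpha n\rceil}$. Then w.h.p.*

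$$\|P^I(\delta\alpha)u\|\le\eta\quad\text{for all }I\text{ and all }u\in\mathcal U^I.$$

*Proof.* Condition on the rows that determine the sets, and fix $I$ and $u$. At a later step $j\notin I$, write $P=P_{j-1}^I$. Let $\hat u=Pu/\|Pu\|$, or any fixed unit vector if $Pu=0$. Call the step *successful* if

$$|\hat u^{\sf T}z_j|\ge1/2\qquad\text{and}\qquad\|Pz_j\|^2\le\operatorname{rank}(P)/\beta .$$

By Lemma 1(b) and Markov's inequality, this has probability at least $\beta$ given the past. The norm $\|P_j^Iu\|$ never increases. At a successful step with $Pu\neq0$,

$$
\|P^I_ju\|^2=\|Pu\|^2\Big(1-\frac{(\hat u^{\sf T}z_j)^2}{\|Pz_j\|^2}\Big)\le\|Pu\|^2\Big(1-\frac{\beta}{4\operatorname{rank}P}\Big).
$$

Choose an integer $T\ge1$ with $e^{-T\beta^2/36}\le\eta^2$, and set $\delta=\beta2^{-T}/10$. For $1\le t\le T$, let epoch $t$ consist of the steps leading from $P^I(2^{1-t}\alpha)$ to $P^I(2^{-t}\alpha)$. With $n_t=2^{-t}\alpha n$, it has $n_t-o(n)$ steps outside $I$. By comparison with a binomial variable and Chernoff's bound, at least $\beta n_t/3$ of them succeed, except with probability at most $e^{-\beta n_t/9}$.

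The union bound over $I$, $u$ and $t$ has total probability at most

$$Te^{o(n)+\delta\alpha n-\beta n_T/9}\to0 .$$

By Lemma 3, w.h.p. all the ranks in epoch $t$ are at most $2n_t+1+\nu_n+h\le3n_t$, simultaneously for all $I$ and $t$. On these events, each epoch multiplies $\|P^I_ju\|^2$ by at most $e^{-\beta^2/36}$. Since $\delta\le2^{-T}$, the claim follows. ∎

**Proposition 1 (Structure of null vectors).** *Let $h=o(n)$. Let $\mathcal A$ be the set of unit vectors $a\in\mathbb R^n$ for which $\Phi a$ has at most $h$ nonzero entries.*

*(a) If $M=M(X)$ satisfies $0\preceq M\preceq LK$, then $\sup_{a\in\mathcal A}|a^{\sf T}Ma-\rho(M)|=o_P(1)$. In particular, $a^{\sf T}Ka=1/\kappa_n+o_P(1)$ uniformly on $\mathcal A$.*

*(b) $\sup_{a\in\mathcal A}|K^{1/2}a|_*=o_P(1)$.*

*(c) For every $\eta>0$ there is $\xi>0$ such that, w.h.p., $\sum_{i\in S}a_i^2\le\eta$ for all $a\in\mathcal A$ and all $|S|\le\xi n$.*

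*Proof.* Let $\mathcal V=\{K^{1/2}a/\|K^{1/2}a\|:a\in\mathcal A\}$. Each $v\in\mathcal V$ is orthogonal to all but at most $h+k$ of $z_1,\dots,z_n$. After replacing $h$ by $h+k$, each $v$ therefore has an $I$ such that $P^I(\alpha)v=v$ for all $\alpha$.

*Claim 1. For deterministic symmetric $A$ of bounded norm, $\sup_{v\in\mathcal V}|v^{\sf T}Av-\operatorname{tr}A/n|=o_P(1)$.*

We may assume that $\operatorname{tr}A=0$ and $\|A\|\le1$. Fix $\eta$, and take $\delta$ from Lemma 4. Let $A^I=P^I(\alpha)AP^I(\alpha)$, and let $E^I$ be the span of its eigenvectors with eigenvalue outside $[-\eta,\eta]$. We have

$$\|A^I\|_F\le\|P(\alpha)AP(\alpha)\|_F+2\sqrt h .$$

By Lemma 3, w.h.p. $\dim E^I\le2\alpha^2n/\eta^2$ for all $I$.

The unit sphere of $E^I$ has a $\frac12$-net $\mathcal U^I$ of size at most $5^{\dim E^I}$. Since $\delta$ does not depend on $\alpha$, we can fix $\alpha$ so small that this is at most $e^{\delta\alpha n}$. If the dimension bound fails, take $\mathcal U^I=\emptyset$.

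By Lemma 4, w.h.p. every $v\in\mathcal V$ has a projection of norm at most $2\eta$ on the corresponding $E^I$. Thus $|v^{\sf T}Av|=|v^{\sf T}A^Iv|\le\eta+4\eta^2$, which proves the claim.

*Claim 2. For every $\eta>0$ there is $\eta'>0$ such that any deterministic seminorm $|\cdot|\le\|\cdot\|$ with $\mathbb E|g|\le\eta'\sqrt n$ satisfies $\sup_{v\in\mathcal V}|v|\le2\eta$ w.h.p.*

Write $|v|=\sup_{u\in\mathcal S}u^{\sf T}v$, with $\mathcal S$ in the unit ball. By (F4), $\mathcal S$ has an $\eta$-net of size at most $e^{\delta n}$ when $\eta'$ is small. Apply Lemma 4 to this net with $\alpha=1$.

For (a), apply Claim 1 to the numerator and the denominator of

$$a^{\sf T}Ma=\frac{v^{\sf T}K^{-1/2}MK^{-1/2}v}{v^{\sf T}K^{-1}v}.$$

In particular, $\|K^{1/2}a\|\le L$ on $\mathcal A$ w.h.p. Part (b) now follows from Claim 2 and Lemma 1(c).

For (c), apply Claim 2 to $|v|=\sqrt\lambda\max_{|S|\le\xi n}\|(K^{-1/2}v)_S\|$. This is allowed for small $\xi$, because (F1) and Cauchy–Schwarz give

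$$\mathbb E|g|\le(\xi n)^{1/4}\,\mathbb E\Big(\sum_ig_i^4\Big)^{1/4}\le(3\xi)^{1/4}\sqrt n .\qquad∎$$

### A.3 Proof of Theorem 1

By passing to subsequences, we may assume that the sign of $m-n$ is constant, and that $k$ is either fixed or tends to infinity. Let $\Xi=(k+1)/\chi^2_{k+1}$ in the first case and $\Xi=1$ in the second. Along with the theorem, we prove that

$$
\frac{k+1}{n\kappa_n}\sum_l\frac{g_l^2}{s_l^2}\ \Rightarrow\ \Xi. \tag{7}
$$

Steps 1–4 treat the case $m=n-k$.

**Step 1: a Gaussian corner.** Fix $N\ge1$, and let $\Phi_J$ consist of the last $N$ rows of $\Phi$. As a function of $X$ and the other rows, choose $U\in\mathbb R^{n\times(N+k)}$ with orthonormal columns, all orthogonal to those other rows. Set

$$Y_N=\sqrt{\kappa_n}\,\Phi_JU,\qquad S_N=\frac{Y_NY_N^{\sf T}}{k+1}.$$

Given $X$ and $U$, the rows of $Y_N$ are i.i.d. The inner product of one of them with a vector $t$ is $v^{\sf T}z$, where $v=\sqrt{\kappa_n}K^{1/2}Ut$. Proposition 1(a,b) gives, uniformly in $t$,

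$$\|v\|^2=(1+o_P(1))\|t\|^2,\qquad |v|_*=o_P(1)\,\|t\|.$$

If $k$ is fixed, Lemma 1(c) shows that $Y_N$ converges in law to an $N\times(N+k)$ standard Gaussian matrix.

If $k\to\infty$, take $t$ to be a fixed multiple of $g/\sqrt{k+1}$ and argue as in Lemma 2. This shows that the diagonal entries of $S_N$ tend to one in probability. The off-diagonal entries have conditional second moment $\kappa_n^2\|U^{\sf T}KU\|_F^2/(k+1)^2=O_P(1/k)$. Hence $S_N\to I_N$ in probability.

**Step 2: full rank.** By taking a square submatrix, it suffices to treat $k=0$. Call a row *redundant* if it lies in the span of the others. If the last row is redundant, then $Y_1=0$, which has probability $o(1)$ by Step 1. By exchangeability, the number of redundant rows is $o_P(n)$.

If $\Phi$ is singular, some unit vector $b$ satisfies $\Phi^{\sf T}b=0$, and every row in the support of $b$ is redundant. By the transposed Proposition 1(c) with $\eta=1/2$, w.h.p. any such support has more than $\xi n$ elements. Therefore $\Phi$ is invertible w.h.p.

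From now on we work on the event that $\Phi$ has full rank.

**Step 3: no small set of columns dominates the inverse.** Let $r_1,\dots,r_m$ be the columns of $\sqrt{(k+1)/\kappa_n}\,\Phi^+$, and put

$$\Gamma=\frac1m\sum_{j\le m}r_jr_j^{\sf T},\qquad\Gamma_N=\frac1N\sum_{j\in J}r_jr_j^{\sf T}.$$

The nonzero eigenvalues of $\Gamma$ are $(k+1)/(m\kappa_ns_l^2)$.

The $j$-th column of $\Phi^+$ is the shortest vector mapped by $\Phi$ to the $j$-th basis vector. For $j\in J$, all such preimages lie in the range of $U$, so these columns form the matrix $U(\Phi_JU)^+$. The Gram matrix of $(r_j)_{j\in J}$ is thus $S_N^{-1}$, and

$$
\Gamma_N\text{ and }(NS_N)^{-1}\text{ have the same nonzero eigenvalues.} \tag{8}
$$

Taking $N=1$ and using Step 1 shows that $\|r_m\|^2$ is tight.

For a set $T$ of $m-1$ columns, let $b_T\in\mathbb R^m$ have entries $b_{T,j}=(-1)^j\det\Phi_{-j,T}$, where $-j$ means that row $j$ is deleted. This vector is orthogonal to the columns in $T$, so $\Phi^{\sf T}b_T$ has at most $k+1$ nonzero entries. By Cramer's rule and the Cauchy–Binet formula,

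$$
\frac{\kappa_n}{k+1}\|r_j\|^2=\big[(\Phi\Phi^{\sf T})^{-1}\big]_{jj}=\frac{\sum_Tb_{T,j}^2}{\det(\Phi\Phi^{\sf T})}.
$$

Apply the transposed Proposition 1(c) to all nonzero $b_T$, and sum over $T$. For every $\eta>0$ there is then $\xi>0$ such that, w.h.p.,

$$
\frac1m\sum_{j\in S}\|r_j\|^2\le\eta\operatorname{tr}\Gamma\qquad\text{whenever }|S|\le\xi m. \tag{9}
$$

Let $S(t)=\{j:\|r_j\|^2>t\}$ and $\Delta(t)=\frac1m\sum_{j\in S(t)}\|r_j\|^2$. By exchangeability and Markov's inequality,

$$\mathbb P\big(|S(t)|>\xi m\big)\le\mathbb P(\|r_m\|^2>t)/\xi,$$

whose limit superior in $n$ vanishes as $t\to\infty$. When $|S(t)|\le\xi m$, (9) with $\eta=1/2$ gives $\operatorname{tr}\Gamma\le2t$. Hence $\operatorname{tr}\Gamma=O_P(1)$, which is the claimed bound on $\|\Phi^+\|_F^2$. Using (9) again, with arbitrarily small $\eta$, gives

$$
\lim_{t\to\infty}\limsup_n\mathbb P(\Delta(t)>\varepsilon)=0\qquad\text{for every }\varepsilon>0. \tag{10}
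$$

**Step 4: sampling.** Permuting the rows of $\Phi$ permutes the $r_j$. The law of $(\Gamma,\Gamma_N)$ is therefore unchanged if $J$ is replaced by an independent, uniformly random set of $N$ indices.

Split the sums according to whether $j\in S(t)$, and use the variance bound for sampling without replacement on the bounded part. This gives

$$
\mathbb E_J\big[\|\Gamma-\Gamma_N\|_F+|\operatorname{tr}(\Gamma-\Gamma_N)|\big]\le\frac{2t}{\sqrt N}+4\Delta(t).
$$

By (10), both quantities inside the expectation tend to zero in probability as $n\to\infty$ and then $N\to\infty$. By Weyl's inequality, so do the differences between the ordered eigenvalues of $\Gamma$ and $\Gamma_N$. So does $g^{\sf T}(\Gamma-\Gamma_N)g$, whose conditional second moment is $2\|\Gamma-\Gamma_N\|_F^2+(\operatorname{tr}(\Gamma-\Gamma_N))^2$.

It is thus enough to compute the iterated limits for $\Gamma_N$. Suppose first that $k$ is fixed. By (8) and Step 1, the nonzero eigenvalues of $\Gamma_N$ converge in law to those of $(k+1)(NYY^{\sf T})^{-1}$, with $Y$ an $N\times(N+k)$ standard Gaussian matrix. As $N\to\infty$, the $r$ largest converge jointly to $(k+1)/(\Lambda^{(k)}_l)^2$, $l\le r$. Since $m\kappa_n/\operatorname{tr}K^{-1}\to1$, this is the stated limit for the singular values.

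By the standard Wishart identity, $g^{\sf T}(YY^{\sf T})^{-1}g$ has the law of $\chi^2_N/\chi^2_{k+1}$, with independent numerator and denominator. Letting $N\to\infty$ gives (7). If instead $k\to\infty$, then $g^{\sf T}\Gamma_Ng\Rightarrow\chi^2_N/N$, and (7) follows again.

**Step 5: the case $m>n$.** Transposing gives all the statements with $\operatorname{tr}H^{-1}$ in place of $\operatorname{tr}K^{-1}$. It remains to show, for either sign of $m-n$, that

$$
\operatorname{tr}H^{-1}=\operatorname{tr}K^{-1}+o_P(n). \tag{11}
$$

Let $\varphi(t)=1/\max(t,\lambda)$. W.h.p., $\varphi(K)=K^{-1}$ and $\varphi(H)=H^{-1}$. By Cauchy interlacing, removing one data point changes $\operatorname{tr}\varphi(K)$ by at most $1/\lambda$. The Efron–Stein inequality then gives $\operatorname{Var}(\operatorname{tr}\varphi(K))=O(n)$, and likewise for $H$. Since $H$ is distributed as the kernel matrix of $m$ data points, the two expectations differ by at most $k/\lambda$. This proves (11) and Theorem 1. ∎

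### A.4 Proof of Theorem 2

We first extend Proposition 1(a) from null vectors to least squares solutions. Write $n_*=n/(k+1)$, which tends to infinity.

**Lemma 5.** *Suppose that, w.h.p., $M=M(X)$ satisfies $0\preceq M\preceq LK$ and the random vector $\zeta\in\mathbb R^m$ satisfies $\mathbb E[\zeta\zeta^{\sf T}\mid X,W]\preceq LI_m$. Then $a=\Phi^+\zeta$ satisfies*

$$\|a\|^2=O_P(n_*),\qquad a^{\sf T}Ma=\rho(M)\|a\|^2+o_P(n_*).$$

*Proof.* The first statement follows from $\|\Phi^+\|_F^2=O_P(n_*)$.

Choose integers $k'$ with $k+1\ll k'\ll n$, and let $\Psi$ consist of the first $n-k'$ rows of $\Phi$. Theorem 1 and Proposition 1 apply to $\Psi$. Decompose $a=a_0+a_1$ orthogonally, with $a_0\in\ker\Psi$ and $a_1=\Psi^+\Psi a$.

The vector $\Psi a$ is a subvector of $\Phi\Phi^+\zeta$, and $\Phi\Phi^+$ is a projector. Its conditional second moment matrix is therefore at most $LI$. W.h.p. $\Psi\Psi^+=I$, so Proposition 1(a) with $h=1$ applies to every normalized column of $\Psi^+$. Hence, w.h.p.,

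$$
\mathbb E[a_1^{\sf T}Ka_1\mid X,W]\le L\operatorname{tr}\big((\Psi^+)^{\sf T}K\Psi^+\big)\le L\|\Psi^+\|_F^2=O_P(n/k')=o_P(n_*).
$$

Both $M$ and $I_n$ are dominated by a multiple of $K$, so $a_1^{\sf T}Ma_1$ and $\|a_1\|^2$ are $o_P(n_*)$. Proposition 1(a) also gives $a_0^{\sf T}Ma_0=(\rho(M)+o_P(1))\|a_0\|^2$. Since $\rho(M)$ is bounded, Cauchy–Schwarz controls the cross term. ∎

We have $\mathbb E_x[\hat f(x)^2]=\hat b^{\sf T}H\hat b$. Apply the transposed Lemma 5 with $M=H$ and $\zeta=y$, and then (11):

$$
\hat b^{\sf T}H\hat b=\frac{m}{\operatorname{tr}H^{-1}}\|\hat b\|^2+o_P(n_*)=\frac{\|\hat b\|^2}{\kappa_n}+o_P(n_*).
$$

Given $(X,W)$, the variable $\|\hat b\|^2$ has the law of $\|(\Phi^+)^{\sf T}B^{1/2}g\|^2$. A matrix and its transpose have the same singular values, so this is also the law of $\|B^{1/2}\Phi^+g\|^2$, now with $g\in\mathbb R^m$. By Lemma 5 with $M=B\preceq(L/\lambda)K$,

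$$\|B^{1/2}\Phi^+g\|^2=\rho(B)\|\Phi^+g\|^2+o_P(n_*).$$

Finally, $\|\Phi^+g\|^2$ has the conditional law of $\sum_lg_l^2/s_l^2$. As $\rho(B)\ge1/L$ w.h.p., (7) gives

$$\frac{\mathbb E_x[\hat f(x)^2]}{n_*\,\rho(B)}\Rightarrow\Xi .$$

Since $\mathbb E_x[f_*(x)^2]=O_P(1)=o_P(n_*)$, the same limit holds for $R$. ∎

### A.5 Proof of Corollary 1

Take $\ell=1$ in case (ii), so that $n\ll p^{\ell+1}$ in both cases. Let $K_{>\ell}$ be the part of (4) with $q>\ell$. Its diagonal entries converge uniformly to $\sum_{q>\ell}c_q^2$. Its off-diagonal entries are at most $L|G_{ij}|^{\ell+1}$ in absolute value, and $\mathbb EG_{ij}^{2\ell+2}=O(p^{-\ell-1})$. Therefore

$$
\Big\|K_{>\ell}-\sum_{q>\ell}c_q^2\,I_n\Big\|_F^2=o_P(n)+O_P(n^2p^{-\ell-1})=o_P(n).
$$

The proof of Lemma 1(a), with a degree $q>\ell$, also gives $K_{>\ell}\succeq I_n/L$ w.h.p.

In case (i), the remaining terms of (4) have total rank $O(p^\ell)=o(n)$. Set $\tilde K=\sum_{q>\ell}c_q^2I_n$.

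In case (ii), the term $q=0$ has rank at most one. The term $q=1$ differs from $d_1X^{\sf T}X$ by $o_P(1)$ in operator norm, because $\|X\|\le L$ w.h.p. Set $\tilde K=d_0I_n+d_1X^{\sf T}X$.

In both cases, dropping the low rank terms changes $K^{-1}$ by a matrix of bounded norm and rank $o(n)$. The resolvent identity then gives $\|K^{-1}-\tilde K^{-1}\|_F^2=o_P(n)$. Hence

$$\operatorname{tr}(MK^{-1})=\operatorname{tr}(M\tilde K^{-1})+o_P(n)\qquad\text{whenever }\|M\|=O_P(1).$$

This proves (i). In case (ii), equation (2) is the Marchenko–Pastur equation for the limit of $\frac1n\operatorname{tr}\tilde K^{-1}$.

For the linear teacher, $B=F^2X^{\sf T}X+\tau^2I_n$ and $\mathbb E_x[f_*(x)^2]=\|\theta\|^2/p$, so Assumption 4 holds. If $d_1>0$, then by (2),

$$
\frac1n\operatorname{tr}(X^{\sf T}X\tilde K^{-1})\to\frac{1-d_0\kappa}{d_1}=\frac{\kappa}{1+\psi d_1\kappa}.
$$

If $d_1=0$, the limit is $1/d_0=\kappa$, which agrees with the last expression. Dividing by $\kappa$ gives the limit of $\rho(B)$. ∎
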